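\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,microtype}
\usepackage[round,authoryear]{natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}
\setlist{itemsep=2pt,topsep=4pt}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\cI}{\mathcal I}
\newcommand{\cK}{\mathcal K}
\newcommand{\cS}{\mathcal S}
\newcommand{\hf}{\widehat f}
\newcommand{\tf}{\widetilde f}
\newcommand{\Zl}{Z^{\circ}}
\newcommand{\bPhi}{\overline\Phi}
\newcommand{\eps}{\varepsilon}
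\newcommand{\dd}{\,\mathrm d}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\sFCR}{sFCR}
\DeclareMathOperator{\sFDR}{sFDR}

\title{Confidence bounds from selection frequencies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A stability analysis reruns a pipeline on resampled rows and records how
often each finding reappears. We show that this frequency alone is enough
to correct the ordinary full-data confidence bound for selection. The
correction replaces the normal quantile by an explicit function of the
frequency. The pipeline is arbitrary and needs no error guarantee of its
own, and the number of candidate findings is unrestricted. The guarantee
is asymptotic in the numbers of rows and of reruns, uniformly over
pipelines, with a remainder that is a vanishing fraction of the expected
length of one run's list. It assumes i.i.d.\ rows, and estimators that are
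individually asymptotically linear at a common rate with bounded third
moments. It covers findings whose frequency is above a fixed floor
exceeding the fraction of rows retained; for means of uniformly bounded
standardized scores, any positive floor works. With half-samples, a finding
seen in $99\%$ of the runs needs $2.22$ standard errors in place of $1.96$
in a $95\%$ frequency-weighted report. For one-sided bounds the correction
is optimal: a nonincreasing function of the frequency has this guarantee
if and only if it is everywhere at least as large as ours. For lists of
fixed length we obtain asymptotic control of the stable false coverage and
false discovery rates. We also obtain intervals after stability selection
with no exchangeability assumption on the noise variables. The main tool
is a Stein inequality for selection frequencies whose error is
proportional to the probability of selection.
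\end{abstract}

\section{Introduction}

Estimates that have been chosen for being large tend to be too large. The
size of this bias depends on the search that produced them. A study may
screen a million features, try several transformations, tune a learner, and
report ten effects. Usually nobody can describe the event that these ten
were the ones reported.

It is much easier to run the search again. Stability selection \citep{MB10}
and the predictability, computability, and stability framework \citep{YK20}
recommend repeating an analysis on perturbed data and giving more credence
to findings that persist. \citet{Ramdas26} turns such reruns into a graded
report and defines its stable false discovery rate (sFDR) and stable false
coverage rate (sFCR). In both applications of that paper, more persistent
findings replicated more often. Its wrapper, however, passes on a guarantee
that every run must already have. It does not say what persistence itself
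establishes. If a pipeline with no guarantee returns a finding in $99\%$ of
half-samples, how far can one trust the ordinary confidence interval for
that finding?

We answer this question. Suppose each run retains a fraction $\theta$ of
$n$ i.i.d.\ rows, a finding has frequency $f$, and its usual full-data test
statistic equals $z$. Write $\Phi$ for the standard normal distribution
function and $\bPhi=1-\Phi$. If findings are weighted by their frequencies,
then
\begin{equation}\label{eq:intro-graded}
 \frac{\bPhi(z)}{\bPhi\bigl(\sqrt\theta\,z-\sqrt{1-\theta}\,\Phi^{-1}(f)\bigr)}
\end{equation}
serves as a selection-adjusted p-value. If the report is the list of
findings with frequency at least $\pi$, the adjusted p-value is
\begin{equation}\label{eq:intro-list}
 \frac{\bPhi(z)}{\bPhi(z-r)},\qquad
 r=\sqrt{\frac{1-\theta}{\theta}}\,\bigl\{\Phi^{-1}(f)-\Phi^{-1}(\pi)\bigr\}.
\end{equation}
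Neither formula involves the number of candidates, their dependence, or the
form of the pipeline.

Theorem~\ref{thm:main} gives the precise guarantee. The expected weight on
errors is at most $\alpha$ times the expected reported weight, plus a
vanishing fraction of the expected length of one run's list. The
convergence is uniform over pipelines and over countable candidate
families. The number of reruns must grow, but may do so arbitrarily slowly.
For frequencies above a fixed floor $f_0>\theta$, each statistic needs only
the usual linear approximation for a prespecified target, with a common
rate and a common third-moment bound. The approximations need not hold
simultaneously. For means of uniformly bounded standardized scores, any
floor $f_0>0$ is allowed. The ordinary bootstrap is covered with
$\theta=1-e^{-1}$.

Theorem~\ref{thm:optimal} is a converse. A nonincreasing rule that turns
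frequencies into one-sided critical values is valid in this sense exactly
when it lies above ours. The least favorable pipeline is the most familiar
one: reporting the largest of many independent sample means.

\paragraph{Related work.}
The error bound of \citet{MB10} assumes that noise variables are selected
exchangeably. \citet{SS13} drop this assumption and bound the number of
selected variables that have low selection probability. Neither gives
intervals for effects. The sFCR theorem of \citet{Ramdas26} takes the union
of intervals that were already adjusted for selection within each run. The
standard adjustments \citep{BY05,Berk13} grow with the candidate family.
Local simultaneous inference \citep{ZF24} reduces that family by analyzing
the selection rule. \citet{ZJ23} and \citet{Banerjee26} use a known bound on
how much the rule reveals about the data. \citet{SZ20} bound generalization
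error by the information an output carries about a random half-sample.

Conditional inference \citep{Lee16,FST14,TT18} uses the law of a statistic
given selection, and \citet{Panigrahi23} justifies it for non-Gaussian data
and structured selection events. Black-box versions
\citep{MTT19,LMT22,HL26} rerun the algorithm to learn or sample from this
law. The theory of \citet{LMT22} assumes a finite-dimensional,
asymptotically normal summary that determines selection, and a consistent
estimate of the selection probability as a function of that summary. We use
one number per finding and assume no such summary.

The shape of our formulas has precedents in Gaussian models. The probit of
a bootstrap probability approximates a distance to a boundary \citep{ET98}.
\citet{TS17} use bootstrap probabilities at several scales to obtain a ratio
of tails like \eqref{eq:intro-list}, under geometric assumptions on the
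selection region. After Gaussian smoothing, the probit of any
$[0,1]$-valued function is Lipschitz, a fact behind certified robustness
\citep{CRK19,Salman19}. If known Gaussian noise is added to Gaussian data,
this fact and the usual conditioning argument lead to our correction. The
contribution here is that the same correction is valid, and optimal, when
arbitrary rows are resampled and passed to an arbitrary algorithm. The
result resembles an invariance principle \citep{MOO10}, but places no
restriction on the influence of individual rows on the algorithm. The proof
uses Stein's method \citep{CGS11}, the leave-one-out stability of bagging
\citep{SBW24}, and an entropy argument like that of \citet{GLSS15}.

\paragraph{Paper outline.}
Section~\ref{sec:setup} describes the reruns and the assumptions.
Section~\ref{sec:wrapper} gives the correction, the main theorem, and its
consequences. Section~\ref{sec:optimal} proves optimality and shows why the
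assumptions are needed. Sections~\ref{sec:transfer}--\ref{sec:proof} prove
the main theorem, and Section~\ref{sec:discussion} discusses its limits.
Two routine lemmas are proved in the appendix.

\section{Reruns and selection frequencies}\label{sec:setup}

Let $X=(X_1,\ldots,X_n)$ consist of i.i.d.\ rows in any measurable space,
with $n\geq2$. Let $\cI$ be a countable family of candidate findings.
Finding $i$ has a real parameter $\mu_i$, such as the mean of a feature or
the projection coefficient of a given variable in a given regression model.
The row law, the family, and the pipeline may all change with $n$.

A run draws a set $S\subseteq[n]$ and a seed $\omega$, jointly independent
of $X$. It sees only the rows $X_S$ and returns measurable outputs
\[
 F_i=F_i(S,X_S,\omega)\in[0,1],\qquad i\in\cI .
\]
Usually $F_i$ indicates that $i$ is on the run's list. The seed may
determine the preprocessing, the learner, or any other analysis choice.

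\begin{definition}[Resampling scheme]\label{def:scheme}
The scheme has \emph{retention} $\theta\in(0,1)$ if $S$ is uniformly
distributed given its size and $\E(|S|-\theta n)^2\leq n$.
\end{definition}

This includes subsamples of size $\lfloor\theta n\rfloor$ and independent
retention of each row with probability $\theta$. It also includes the
ordinary bootstrap: $S$ is the set of distinct sampled rows, $\omega$ holds
their multiplicities, and $\theta=1-e^{-1}$. Throughout,
\[
 \kappa=\sqrt{\theta/(1-\theta)},\qquad
 \eta_j=\one\{j\in S\},\qquad \theta_n=\E\eta_j ,
\]
so that $|\theta_n-\theta|\leq n^{-1/2}$. From $B$ independent draws of
$(S,\omega)$, define
\[
 \hf_i=\frac1B\sum_{\ell=1}^BF_i^{(\ell)},\qquad
 f_i=\E[F_i\mid X],\qquad \tau_i=\E F_i .
\]
These are the observed frequency, its limit over infinitely many reruns,
and the probability of selection. For binary outputs, $\sum_i\tau_i$ is the
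expected length of one list.

\subsection{The full-data statistics}

Each finding has an estimate $\widehat\mu_i$ and a standard error
$\widehat s_i>0$, computed from all rows with no regard for selection. Put
$Z_i=(\widehat\mu_i-\mu_i)/\widehat s_i$. A \emph{score} is a function $\xi$
with $\E\xi(X_1)=0$ and $\E\xi(X_1)^2=1$. Its \emph{linear statistic} is
$n^{-1/2}\sum_j\xi(X_j)$. We fix a frequency floor $f_0\in(0,1)$ and assume
one of the following.
\begin{enumerate}[label=(C\arabic*),leftmargin=3em]
\item The floor satisfies $f_0>\theta$. There are $L<\infty$ and $r_n\to0$
such that every $i$ has a score $\xi_i$ with $\E|\xi_i(X_1)|^3\leq L$ and
\[
 \Prob\Bigl(\Bigl|Z_i-n^{-1/2}\sum_j\xi_i(X_j)\Bigr|>r_n\Bigr)\leq r_n .
\]
\item The floor is arbitrary. There is $b<\infty$ such that every $Z_i$ is
the t-statistic of a sample mean whose standardized summand $\xi_i$
satisfies $|\xi_i|\leq b$.
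\end{enumerate}
In (C2) the sample variance has divisor $n$, and any positive standard
error may be used if it vanishes.

Condition (C1) concerns one target at a time. By the weak law of large
numbers, t-statistics with standardized third moments at most $L$ satisfy
its approximation, however many there are. In a large family, the
approximation may fail for some targets on every data set, and the pipeline
is free to search for them.

\section{A wrapper that turns frequencies into confidence bounds}\label{sec:wrapper}

The report gives finding $i$ the allocation $w(\hf_i)$. A \emph{weight} is a
nondecreasing function $w:[0,1]\to[0,1]$ with two properties. First,
$w(f)\leq\Lambda f$ for some constant $\Lambda$. Second, for some
$\pi\in[0,1)$, it is zero on $[0,\pi)$ and positive and continuous on
$(\pi,1]$. The main examples are the \emph{graded weight} $w(f)=f$ and the
\emph{list weight} $w(f)=\one\{f\geq\pi\}$ with $\pi>0$.

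To see what correction is needed, consider a pipeline that selects a finding
when its subsample mean exceeds a threshold. For large $n$ the frequency is
close to $\Phi(\kappa(Z-a))$, where $a$ is the standardized threshold.
Raising $Z$ by $s$ would therefore change the frequency from $f$ to
\[
 f^{[s]}=\Phi\bigl(\Phi^{-1}(f)+\kappa s\bigr),
\]
with $f^{[s]}=1$ when $f=1$. We correct every finding as if this pipeline
had produced it.

\begin{definition}[Frequency-adjusted p-value]\label{def:p}
Let $\phi$ be the standard normal density. For $f\in(0,1]$, set
\begin{equation}\label{eq:p}
 p_w(z,f)=
 \frac{\int_0^\infty w(f^{[s]})\,\phi(z+s)\dd s}
      {\int_{-\infty}^\infty w(f^{[s]})\,\phi(z+s)\dd s},
\end{equation}
and set $p_w(z,0)=1$. For $\alpha\in(0,1)$ and $f>\pi$, the \emph{critical
value} $c_\alpha(f)$ solves $p_w(c_\alpha(f),f)=\alpha$. For $f\leq\pi$ it
is $+\infty$.
\end{definition}

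Both integrals are continuous on $\R\times(0,1]$ by dominated convergence,
and the denominator is positive. For $f\leq\pi$ the ratio is one. For
$f>\pi$, the measure $w(f^{[s]})e^{-s^2/2}\dd s$ charges both half-lines,
and $z$ tilts it by $e^{-zs}$. The ratio then decreases strictly from one to
zero as $z$ increases. Thus $c_\alpha$ is well defined and continuous on
$(\pi,1]$, and $z\geq c_\alpha(f)$ is equivalent to $p_w(z,f)\leq\alpha$.

\begin{center}
\fbox{\begin{minipage}{.92\textwidth}\small
\textbf{Frequency wrapper}\par\smallskip
\textbf{Inputs.} A pipeline, a scheme with retention $\theta$, a weight $w$,
a floor $f_0$, a level $\alpha$, and a number of runs $B$, all fixed in
advance.
\begin{enumerate}[leftmargin=1.8em]
\item \textbf{Rerun.} Apply the pipeline to $B$ resamples and record the
frequencies $\hf_i$.
\item \textbf{Estimate.} For each finding with $\hf_i\geq f_0$, compute
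$\widehat\mu_i$ and $\widehat s_i$ from the full data.
\item \textbf{Correct.} Report the allocation $w(\hf_i)$ with the lower
bound $\widehat\mu_i-c_\alpha(\hf_i)\widehat s_i$, or with the interval
$C_i=[\widehat\mu_i\pm c_{\alpha/2}(\hf_i)\widehat s_i]$. Below the floor,
set $C_i=\R$.
\end{enumerate}
\end{minipage}}
\end{center}

\begin{theorem}[Validity for every pipeline]\label{thm:main}
Fix $\theta$, $\alpha$, $f_0$, and $w$, and assume (C1) or (C2). For every
$\eps>0$ there is $n_0$ such that, whenever $n\geq n_0$ and $B\geq n_0$,
every $i\in\cI$ satisfies
\begin{equation}\label{eq:main}
 \E\Bigl[w(\hf_i)\,\one\{\hf_i\geq f_0,\ Z_i\geq c_\alpha(\hf_i)\}\Bigr]
 \leq\alpha\,\E\bigl[w(\hf_i)\bigr]+\eps\tau_i .
\end{equation}
The number $n_0$ depends only on $\eps,\theta,\alpha,f_0,w$, and on
$L,(r_n)$ or $b$. It does not otherwise depend on the row law, the pipeline,
or the family $\cI$.
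\end{theorem}

The factor $\tau_i$ in the remainder is the point of the theorem. It allows
\eqref{eq:main} to be summed over any number of candidates. The proof is
completed in Section~\ref{sec:proof}.

\subsection{Reading the correction}

For the list weight and $f\geq\pi$, formula \eqref{eq:p} is exactly
\eqref{eq:intro-list}. For the graded weight, the denominator of
\eqref{eq:p} equals that of \eqref{eq:intro-graded}, and the numerator is at
most $\bPhi(z)$. So \eqref{eq:intro-graded} is a conservative closed form.

For both weights, $c_\alpha$ is nonincreasing in $f$. This is visible in
\eqref{eq:intro-list}. For the graded weight, log-concavity of $\Phi$ makes
$\Phi(y'+\kappa s)/\Phi(y+\kappa s)$ nonincreasing in $s$ when $y'>y$, so
raising $f$ lowers \eqref{eq:p}. For every weight,
$p_w(z,1)=\bPhi(z)$, and the correction disappears as $f\to1$.

\begin{table}[htbp]\centering\small
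\begin{tabular}{lccccc}\toprule
Frequency&$.90$&$.95$&$.99$&$.999$&$1$\\\midrule
Graded weight&2.64&2.46&2.22&2.08&1.96\\
List weight, $\pi=.6$&3.85&3.01&2.33&2.07&1.96\\\bottomrule
\end{tabular}
\caption{Multiples of the full-data standard error for $95\%$ intervals
after half-sampling. The entries are upper bounds on $c_{.025}(f)$, obtained
from \eqref{eq:intro-graded} and \eqref{eq:intro-list}.}
\label{tab:values}
\end{table}

Table~\ref{tab:values} gives some values. For comparison, an interval from
a held-out half has multiple $1.96\sqrt2\approx2.77$. The adjustment of
\citet{BY05} for ten findings among a million has multiple about $5.03$.

\subsection{Error control for the report}

For allocations $A_i\in[0,1]$, intervals $C_i$, and a set $N$ of true nulls,
\citet{Ramdas26} defines
\[
 \sFCR=\E\left[\frac{\sum_iA_i\one\{\mu_i\notin C_i\}}{1\vee\sum_iA_i}\right],
 \qquad
 \sFDR=\E\left[\frac{\sum_{i\in N}A_i}{1\vee\sum_iA_i}\right].
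\]
Each corollary below assumes (C1) or (C2) and holds for $n,B\geq n_0$. The
number $n_0$ depends only on $\eps$, the tuning constants, and the constants
in those conditions. It does not depend on $K$ or $\cI$.

\begin{corollary}[Stable false coverage]\label{cor:fcr}
Suppose every run has $\sum_iF_i=K$ for a fixed $K\geq1$. With the graded
weight, the allocations $A_i=\hf_i$ and intervals $C_i$ have
$\sFCR\leq\alpha+\eps$. The same holds for $A_i=\hf_i/\max_k\hf_k$.
\end{corollary}
\begin{proof}
In both cases $A_i/(1\vee\sum_kA_k)=\hf_i/K$. Apply \eqref{eq:main} to $Z_i$
and to $-Z_i$ at level $\alpha/2$ with tolerance $\eps/2$. Sum over $i$ and
use $\sum_i\tau_i=K$.
\end{proof}

This covers lists of a fixed length. It also covers finite lists $R$ whose
length is always at least $K$, by taking $F_i=K\one\{i\in R\}/|R|$. The
second allocation is then the output of the wrapper of \citet{Ramdas26}. It
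acquires a coverage guarantee even though no run had one.

\begin{corollary}[Intervals after stability selection]\label{cor:list}
Let each run return a list $R$, and let $\widehat R=\{i:\hf_i\geq\pi\}$. Use
the list weight and $f_0=\pi$. Then
\[
 \E\bigl|\{i\in\widehat R:\mu_i\notin C_i\}\bigr|
 \leq\alpha\,\E|\widehat R|+\eps\,\E|R| .
\]
For each $i$ with $\Prob(i\in\widehat R)>0$,
\[
 \Prob(\mu_i\notin C_i\mid i\in\widehat R)
 \leq\alpha+\eps\,\frac{\Prob(i\in R)}{\Prob(i\in\widehat R)} .
\]
If each run returns one finding and $\pi>1/2$, the probability of reporting
an interval that misses is at most $\alpha+\eps$.
\end{corollary}
\begin{proof}
Apply \eqref{eq:main} to both tails as before. Sum over $i$ for the first
claim and divide by $\Prob(i\in\widehat R)$ for the second. In the last
case, $|\widehat R|\leq1=|R|$.
\end{proof}

\begin{corollary}[Stable FDR from a pipeline with no guarantee]\label{cor:fdr}
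Suppose $\sum_iF_i\leq K$ in every run, and let $N=\{i:\mu_i\leq0\}$. Fix
$\beta\in(0,1)$, use the graded weight, and set
\[
 D_i=\frac{\alpha}{\beta K}\,\hf_i\,
 \one\bigl\{\hf_i\geq f_0,\ \widehat\mu_i/\widehat s_i\geq c_\beta(\hf_i)\bigr\}.
\]
Let $A=D$ if $\sum_iD_i<1$, and $A=D/\max_iD_i$ otherwise. Then
$\sFDR\leq\alpha+\eps$. Any data-dependent finite list $R'$ with
$D_i\geq1/|R'|$ for all $i\in R'$ has ordinary FDR at most $\alpha+\eps$.
\end{corollary}
\begin{proof}
For $i\in N$ we have $\widehat\mu_i/\widehat s_i\leq Z_i$.
Theorem~\ref{thm:main} at level $\beta$ with tolerance $\beta\eps$ gives
$\E\sum_{i\in N}D_i\leq\alpha+\eps$. Finally,
$A_i/(1\vee\sum_kA_k)\leq D_i$ and $\one\{i\in R'\}/(1\vee|R'|)\leq D_i$.
\end{proof}

The last step uses the lift of \citet{Ramdas26} and the self-consistency
condition of \citet{WR22}. With $\beta=\alpha/2$, the report reaches full
scale once the significant findings have total frequency $K/2$.

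\section{No smaller monotone correction is valid}\label{sec:optimal}

The following problem satisfies the conditions on $Z_i$ in both (C1) and
(C2). In \emph{top-$K$ screening}, each row has $m$ independent coordinates,
uniform on $[-\sqrt3,\sqrt3]$. The targets are their means, the $Z_i$ are
t-statistics, and a run reports the $K$ coordinates with the largest sums
over $S$, breaking ties at random.

\begin{theorem}[Pointwise optimality]\label{thm:optimal}
Fix $\theta$, $\alpha$, $f_0$, $w$, and a nonincreasing function
$c:[f_0,1]\to\R\cup\{\infty\}$. The conclusion of Theorem~\ref{thm:main}
holds with $c$ in place of $c_\alpha$ if and only if $c\geq c_\alpha$ on
$[f_0,1]$. If $c(f_*)<c_\alpha(f_*)$ at a single point, then for any schemes
with retention $\theta$ and any $B_n\to\infty$, some sequence of top-$K$
screening problems has
\begin{equation}\label{eq:lower}
 \liminf_{n\to\infty}
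 \frac{\sum_i\E\bigl[w(\hf_i)\one\{\hf_i\geq f_0,\ Z_i>c(\hf_i)\}\bigr]}
      {\sum_i\E\bigl[w(\hf_i)\bigr]}>\alpha .
\end{equation}
For the graded weight, this ratio is the sFCR of the lower bounds
$\widehat\mu_i-c(\hf_i)\widehat s_i$.
\end{theorem}

\begin{proof}
Sufficiency is Theorem~\ref{thm:main}. Suppose $c(f_*)<c_\alpha(f_*)$. If
$f_*=1$, take $K=m=1$. Then $\hf_1=1$ and the ratio tends to
$\bPhi(c(1))>\alpha$.

Otherwise choose a real $z_*$ with $c(f_*)<z_*<c_\alpha(f_*)$, so that
$p_w(z_*,f_*)>\alpha$. Put
\[
 a=z_*-\Phi^{-1}(f_*)/\kappa,\qquad m=n,\qquad
 K=\lceil m\bPhi(\sqrt\theta\,a)\rceil .
\]
Given $S$, the sums $V_i=n^{-1/2}\sum_{j\in S}X_{ji}$ are i.i.d.\ over $i$.
Since $|S|/n\to\theta$, their common law tends to $N(0,\theta)$ in
probability. The $K$th largest of them therefore tends to $\theta a$, and
$\E|F_1-\one\{V_1>\theta a\}|\to0$.

Let $\Zl=n^{-1/2}\sum_jX_{j1}$. By Lemma~\ref{lem:scheme}, the conditional
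law of $V_1-\theta_n\Zl$ given $X$ tends to $N(0,\theta(1-\theta))$ in
probability. Hence $f_1-\Phi(\kappa(\Zl-a))\to0$ in probability. The
differences $\hf_1-f_1$ and $Z_1-\Zl$ also vanish, so
\[
 (Z_1,\hf_1)\Rightarrow\bigl(G,\Phi(\kappa(G-a))\bigr),\qquad G\sim N(0,1).
\]
At $G=z_*+s$ the second coordinate is $f_*^{[s]}$. Thus $\E w(\hf_1)$ tends
to the denominator of $p_w(z_*,f_*)$, and
$\E[w(\hf_1)\one\{Z_1>z_*,\hf_1>f_*\}]$ tends to its numerator. On the last
event, $Z_1>c(f_*)\geq c(\hf_1)$. Symmetry of the coordinates gives
\eqref{eq:lower}. In both cases $\E w(\hf_1)$ has a positive limit, so
\eqref{eq:main} fails for small $\eps$.
\end{proof}

\subsection{Why the assumptions are needed}

\begin{example}[A normal statistic is not enough]\label{ex:max}
Let the rows be uniform on $[0,1]$, let $n$ be even, and take $|S|=n/2$. The
statistic $Z=\Phi^{-1}(1-(\max_jX_j)^n)$ is exactly standard normal. Let a
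run select when $\max_{j\in S}X_j\leq\alpha^{1/n}$, so $\tau=\sqrt\alpha$.
If $Z\geq\Phi^{-1}(1-\alpha)=c_\alpha(1)$, every run selects. Otherwise
$f\leq1/2$. With the graded weight, the left side of \eqref{eq:main} is at
least $\alpha=\sqrt\alpha\,\E\hf$. With the list weight and $\pi>1/2$, the
conditional probability of a miss tends to one as $B\to\infty$. Perfect
stability does not remove selection bias for this nonlinear statistic.
\end{example}

\begin{example}[Below the retention, one row can create a finding]\label{ex:outlier}
Let a row equal $n$ or $-n$ with probability $n^{-4}/2$ each, and otherwise
be a fair sign. Its standardized third moment is bounded. Let $Z$ be the
corresponding linear statistic. Let a run select when it sees the value $n$.
Given that this value occurs in the data, with probability tending to one it
is the only large entry. Then $Z\to\infty$ and $\hf\to\theta$ in probability
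as $n,B\to\infty$. For the graded weight and any $f_0<\theta$, the left side
of \eqref{eq:main} is $(1-o(1))\tau$. The floor in (C1) therefore cannot be
placed below $\theta$.
\end{example}

\section{What a stable finding inherits from its statistic}\label{sec:transfer}

We now prove Theorem~\ref{thm:main}. Fix one finding and drop its index, so
that $f=\E[F\mid X]$ and $\tau=\E F$. Every error term must be a small
multiple of $\tau$. Showing that an event has small probability is not
enough, because $\tau$ may be far smaller. This section gives two ways to
obtain the factor $\tau$. We assume $n\geq4/(1-\theta)^2$, which gives
$1-\theta_n\geq(1-\theta)/2$.

We use two facts about the scheme, proved in Appendix~\ref{app:scheme}.
Write $d_1$ for the Wasserstein distance, the largest difference of
expectations over $1$-Lipschitz functions.

\begin{lemma}[Linear functions of a resample]\label{lem:scheme}
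For $u\in\R^n$, let $Y=\sum_j(\eta_j-\theta_n)u_j$. Then
$\E Y^2\leq\sum_ju_j^2$. If $\max_j|u_j|\leq b/\sqrt n$, then for an
absolute constant $C$,
\[
 d_1\bigl(Y,N(0,\theta(1-\theta))\bigr)\leq
 C\Bigl(bn^{-1/4}+n^{-1/2}\Bigl|\sum_ju_j\Bigr|+\Bigl|\sum_ju_j^2-1\Bigr|\Bigr).
\]
\end{lemma}

\begin{lemma}[Chebyshev's inequality for stable findings]\label{lem:cheb}
Let $|\psi|\leq b$ and $\E\psi(X_1)=0$, and put $W=n^{-1/2}\sum_j\psi(X_j)$.
Then $\E[f^2W^2]\leq16b^2\tau/(1-\theta)^2$.
\end{lemma}
\begin{proof}
Write $(1-\theta_n)W=W_1+W_2$, where
\[
 W_1=n^{-1/2}\sum_{j\notin S}\psi(X_j),\qquad
 W_2=n^{-1/2}\sum_j(\eta_j-\theta_n)\psi(X_j).
\]
Then $(1-\theta_n)fW=\E[FW_1\mid X]+\E[FW_2\mid X]$. Given
$(S,X_S,\omega)$, the omitted rows are still i.i.d. The first term therefore
has mean square at most $\E[FW_1^2]\leq b^2\tau$. By Cauchy--Schwarz and
Lemma~\ref{lem:scheme}, the square of the second is at most
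$\E[F^2\mid X]\,b^2\leq fb^2$. Thus
$(1-\theta_n)^2\E[f^2W^2]\leq4b^2\tau$.
\end{proof}

Above the retention, a similar statement holds for every event.

\begin{lemma}[Transfer of small probabilities]\label{lem:transfer}
Suppose $\theta_n\leq t<f_1<1$, and put $\gamma=(f_1-t)/(f_1+t)$. There is
$C=C(t,f_1)$ such that every event $E$ determined by $X$ satisfies
\[
 \Prob(E\cap\{f\geq f_1\})\leq C\,\tau\,\Prob(E)^\gamma .
\]
\end{lemma}
\begin{proof}
Let $A=E\cap\{f\geq f_1\}$ and $q=\Prob(A)$, which we may assume positive.
Put $Q=\Prob(A\mid S,X_S)$. Conditioning on $A$ leaves $S$ independent of
$X$, and gives $X_S$ the density $Q/q$ relative to its original law.

We use Shearer's inequality for relative entropy \citep{MT10}. If $P$ is a
product measure and a random set $S$ contains each coordinate with
probability at most $t$, then
$\E_S\,\mathrm{KL}(P'_S\|P_S)\leq t\,\mathrm{KL}(P'\|P)$ for every $P'$.
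Here it gives $\E[\log(Q/q)\mid A]\leq t\log(1/q)$. Since
$\E[q/Q\mid A]\leq1$, the negative part of $\log(Q/q)$ has conditional mean
at most one. For $q<1$, Markov's inequality for the positive part gives
\[
 \Prob(Q>q^\gamma\mid A)\leq
 \frac{t\log(1/q)+1}{(1-\gamma)\log(1/q)}
 =\frac{f_1+t}2+\frac1{(1-\gamma)\log(1/q)} .
\]
There is $q_0=q_0(t,f_1)>0$ such that this is at most $f_1-(f_1-t)/3$
whenever $q\leq q_0$.

Because $F$ is a function of $(S,X_S,\omega)$,
\[
 \E[F\one_A\one\{Q\leq q^\gamma\}]=\E[FQ\one\{Q\leq q^\gamma\}]\leq q^\gamma\tau .
\]
For $q\leq q_0$ we conclude that
\[
 f_1q\leq\E[F\one_A]\leq q^\gamma\tau+q\{f_1-(f_1-t)/3\},
\]
so $q\leq3\tau q^\gamma/(f_1-t)$. For $q>q_0$, Markov's inequality gives
$q\leq\tau/f_1\leq\tau q^\gamma/(f_1q_0^\gamma)$. Finally, $q\leq\Prob(E)$.
\end{proof}

Set $f_0'=(f_0+\theta)/2$ under (C1), and $f_0'=f_0/2$ under (C2). From here
on, all constants and all thresholds for $n$ are uniform over the row laws,
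schemes, and pipelines allowed in Theorem~\ref{thm:main}.

\begin{lemma}[Reduction to a bounded score]\label{lem:reduce}
Assume (C1) or (C2), and let $\eps>0$. There is $M<\infty$ with the
following property. For every $\rho\in(0,1)$ there is $b_*<\infty$ such
that, for all large $n$, some score bounded by $b_*$ has a linear statistic
$\Zl$ satisfying
\[
 \Prob\bigl(f\geq f_0',\ \text{and either }|Z|>M\text{ or }|Z-\Zl|>\rho\bigr)
 \leq\eps\tau .
\]
\end{lemma}
\begin{proof}
Under (C1), take $\lambda\geq4L$ and let $\xi'$ be the centered version of
$\xi\one\{|\xi|\leq\lambda\}$. Then
$\|\xi-\xi'\|_2\leq\sqrt{L/\lambda}\leq1/2$. The score $\xi'/\|\xi'\|_2$ is
bounded by $4\lambda$ and is within $2\sqrt{L/\lambda}$ of $\xi$ in $L^2$.
Let $\Zl$ be its linear statistic. Once $r_n\leq\rho/2$, Chebyshev's
inequality gives
\[
 \Prob(|Z|>M\text{ or }|Z-\Zl|>\rho)\leq
 r_n+\frac1{(M-1)^2}+\frac{16L}{\lambda\rho^2}.
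\]
Apply Lemma~\ref{lem:transfer} with $f_1=f_0'$ and $t=(f_0'+\theta)/2$,
which exceeds $\theta_n$ for large $n$. Choose $M$, then $\lambda$, then
$n$.

Under (C2), let $\Zl$ be the linear statistic of $\xi$ and put
$\Sigma=n^{-1}\sum_j\xi(X_j)^2$. Lemma~\ref{lem:cheb}, applied to $\xi$ and
to $\xi^2-1$, gives
\[
 \Prob(f\geq f_0',\,|\Zl|>M-1)\leq\frac{C\tau}{(M-1)^2},\qquad
 \Prob(f\geq f_0',\,|\Sigma-1|>n^{-1/4})\leq\frac{C\tau}{\sqrt n}.
\]
If $|\Zl|\leq M-1$ and $|\Sigma-1|\leq n^{-1/4}$, then for large $n$ the
statistic $Z=\Zl\{\Sigma-(\Zl)^2/n\}^{-1/2}$ is within $\rho$ of $\Zl$.
Choose $M$, then $n$.
\end{proof}

\section{A Stein inequality for selection frequencies}\label{sec:stein}

Let $J(f)=\phi(\Phi^{-1}(f))$, with $J(0)=J(1)=0$. For a function $h(z,f)$
with partial derivatives $h_z$ and $h_f$, define
\[
 \cS h=zh-h_z-\kappa J(f)\,h_f .
\]
Under threshold selection in the Gaussian limit, $f=\Phi(\kappa(z-a))$ has
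derivative $\kappa J(f)$ in $z$. Integration by parts then gives
$\E[\cS h]=0$. For every other pipeline this identity survives as an
approximate inequality.

\begin{theorem}[Stein inequality]\label{thm:stein}
Let $\Zl$ be the linear statistic of a score bounded by $b$. Let
$h:\R\times[0,1]\to\R$ be twice continuously differentiable and
nondecreasing in $f$. Suppose it vanishes outside
$[-M_1,M_1]\times[f_1,1]$, where $f_1>0$. Then there is $C=C(h,b,\theta)$
such that, for every pipeline and $n\geq4/(1-\theta)^2$,
\[
 \E\bigl[\cS h(\Zl,f)\bigr]\leq C\,\tau\,n^{-1/4}.
\]
\end{theorem}

\begin{proof}
Put $u_j=\xi(X_j)/\sqrt n$ and $\Sigma=\sum_ju_j^2$. Let
\[
 f_{-j}=\E[F\mid X,\ j\notin S],\qquad
 \Delta_j=f-f_{-j}=\frac{\Cov(F,\eta_j\mid X)}{1-\theta_n}.
\]
A run that omits row $j$ cannot use it, so $f_{-j}$ does not depend on
$X_j$. Also $0\leq f_{-j}\leq1\wedge\{f/(1-\theta_n)\}$.

\emph{Step 1: the total influence is of order $f$.} For a unit vector $v$,
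Cauchy--Schwarz and Lemma~\ref{lem:scheme} give
$\Cov(F,\sum_jv_j\eta_j\mid X)^2\leq\Var(F\mid X)\leq f$. Maximizing over
$v$ yields
\begin{equation}\label{eq:influence}
 \sum_j\Delta_j^2\leq\frac{f}{(1-\theta_n)^2}.
\end{equation}
This is a form of the bagging inequality of \citet{SBW24}.

\emph{Step 2: integration by parts.} The centered variable $u_j$ is
independent of $(\Zl-u_j,f_{-j})$. Hence
\[
 \E[\Zl h(\Zl,f)]
 =\sum_j\E\bigl[u_j\{h(\Zl,f)-h(\Zl-u_j,f-\Delta_j)\}\bigr].
\]
By Taylor's theorem at $(\Zl,f)$, the difference in braces is
$u_jh_z+\Delta_jh_f+e_j$ with $|e_j|\leq C(u_j^2+\Delta_j^2)$. If
$f<(1-\theta_n)f_1$, both $f$ and $f_{-j}$ are below $f_1$, and $e_j=0$.
Using $|u_j|\leq b/\sqrt n$, $\Sigma\leq b^2$, and \eqref{eq:influence},
\[
 \E\sum_j|u_je_j|\leq\frac C{\sqrt n}\,\Prob\{f\geq(1-\theta_n)f_1\}
 \leq\frac{C\tau}{\sqrt n}.
\]
It follows that
\begin{equation}\label{eq:parts}
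 \E[\cS h]\leq\E[(\Sigma-1)h_z]
 +\E\Bigl[h_f\Bigl\{\sum_ju_j\Delta_j-\kappa J(f)\Bigr\}\Bigr]
 +\frac{C\tau}{\sqrt n}.
\end{equation}

\emph{Step 3: no frequency responds faster than that of a threshold.}
Condition on $X$ and let $Y=\sum_j(\eta_j-\theta_n)u_j$. Then
$(1-\theta_n)\sum_ju_j\Delta_j=\E[FY\mid X]$. Since $0\leq F\leq1$, every
real $x$ satisfies
\[
 \E[FY\mid X]\leq xf+\E[(Y-x)_+\mid X].
\]
Put $\sigma^2=\theta(1-\theta)$. For $0<f<1$, take $x=-\sigma\Phi^{-1}(f)$.
If $Y$ were $N(0,\sigma^2)$, the right side would equal $\sigma J(f)$. The
function $(\cdot-x)_+$ is $1$-Lipschitz, so Lemma~\ref{lem:scheme} bounds
the error of this replacement. Moreover,
$\sigma/(1-\theta_n)=\kappa+O(n^{-1/2})$. On $\{|\Zl|\leq M_1\}$ we obtain
\begin{equation}\label{eq:slope}
 \sum_ju_j\Delta_j\leq\kappa J(f)+C\bigl(n^{-1/4}+|\Sigma-1|\bigr).
\end{equation}
For $f\in\{0,1\}$ every $\Delta_j$ is zero, so this holds there as well.

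\emph{Step 4: collecting the errors.} The derivatives $h_z$ and $h_f$ are
bounded and vanish unless $|\Zl|\leq M_1$ and $f\geq f_1$. Since $h_f\geq0$,
\eqref{eq:parts} and \eqref{eq:slope} give
\[
 \E[\cS h]\leq C\,\E\bigl[\one\{f\geq f_1\}(n^{-1/4}+|\Sigma-1|)\bigr]
 +\frac{C\tau}{\sqrt n}.
\]
Now $\Prob(f\geq f_1)\leq\tau/f_1$. Cauchy--Schwarz and
Lemma~\ref{lem:cheb} for $\xi^2-1$ give
\[
 \E\bigl[\one\{f\geq f_1\}|\Sigma-1|\bigr]
 \leq\frac1{f_1}\sqrt{\frac\tau{f_1}}\sqrt{\E[f^2(\Sigma-1)^2]}
 \leq\frac{C\tau}{\sqrt n}. \qedhere
\]
\end{proof}

\section{Threshold selection is least favorable}\label{sec:proof}

\subsection{A monotone solution of the Stein equation}

Theorem~\ref{thm:stein} applies only to functions that increase with the
frequency. The p-value \eqref{eq:p} has a Stein solution with this property.

\begin{proposition}[Smooth weights and losses]\label{prop:smooth}
Let $v$ be a smooth weight that vanishes on $[0,f_1]$, where $f_1>0$. Let
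$g:[0,1]\to[0,1]$ be smooth and nonincreasing, with $\bar g=\int_0^1g$. Fix
$M,\eps>0$ and $0<\rho<1-f_1$. There is a map $f\mapsto\tf\in[0,1]$ with
$f-\rho\leq\tf\leq f$ such that every linear statistic $\Zl$ with score
bounded by $b$ satisfies
\[
 \E\bigl[v(\tf)\,g(p_v(\Zl,\tf))\,\one\{|\Zl|\leq M\}\bigr]
 \leq\bar g\,\E[v(\tf)]+(\eps+Cn^{-1/4})\tau .
\]
The constant $C$ depends only on $v,g,f_1,M,\eps,\rho,b,\theta$.
\end{proposition}

\begin{proof}
For a threshold $a\in\R$, put $v_a(t)=v(\Phi(\kappa(t-a)))$ and
\[
 N^+(z,a)=\int_z^\infty v_a(t)\phi(t)\dd t,\qquad
 N^-(z,a)=\int_{-\infty}^zv_a(t)\phi(t)\dd t .
\]
These functions are smooth and nonincreasing in $a$, and their sum is
positive. Let $\Gamma(x)=\int_0^x(g-\bar g)$. It is concave, with
$\Gamma(0)=\Gamma(1)=0$ and $0\leq\Gamma(x)\leq x\wedge(1-x)$. Define
\[
 U=\frac{N^+}{N^++N^-},\qquad H=(N^++N^-)\,\Gamma(U).
\]
The derivatives of $H$ with respect to $N^+$ and $N^-$ are
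\[
 \Gamma(U)+(1-U)\Gamma'(U)\geq\Gamma(1)=0,\qquad
 \Gamma(U)-U\Gamma'(U)\geq\Gamma(0)=0,
\]
because a concave function lies below its tangents. Therefore
\begin{equation}\label{eq:H}
 H_a\leq0,\qquad H_z=-v_a(z)\phi(z)\{g(U)-\bar g\},\qquad
 0\leq H\leq N^+\wedge N^-\leq\bPhi(|z|)\leq2\phi(z).
\end{equation}

We evaluate $H$ at the threshold implied by the frequency, after flattening
the probit near one. Take a smooth $\chi:[0,1]\to[0,1]$ that equals one on
$[0,1-\rho]$ and vanishes near $1$. Define $y$ on $(0,1]$ by
\[
 y(f)=\Phi^{-1}(f)/\kappa\quad(f\leq1-\rho),\qquad
 y'(f)=\frac{\chi(f)}{\kappa J(f)}\quad(f<1),
\]
and by continuity at $1$. Put $\tf=\Phi(\kappa y(f))$, with $\tf=0$ at
$f=0$. Then $f-\rho\leq\tf\leq f$. At $a=z-y(f)$ we have $v_a(z)=v(\tf)$ and
$U=p_v(z,\tf)$. Set
\[
 h^0(z,f)=H(z,z-y(f))/\phi(z).
\]
For $f\leq f_1$ we have $N^-=0$, so $h^0=0$. The function $y$ is constant
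near one. Thus $h^0$ extends smoothly to $\R\times[0,1]$. By \eqref{eq:H},
$0\leq h^0\leq2$ and $h^0_f=-y'H_a/\phi\geq0$. Since $\phi'=-z\phi$,
\[
 \cS h^0=-\frac{H_z}{\phi}-(1-\chi)\frac{H_a}{\phi}
 \geq v(\tf)\bigl\{g(p_v(z,\tf))-\bar g\bigr\}.
\]

Finally, take a smooth compactly supported $\zeta:\R\to[0,1]$ with $\zeta=1$
on $[-M,M]$ and $|\zeta'|\leq\eps f_1/2$. Theorem~\ref{thm:stein} applies to
$h=\zeta(z)h^0$, and $\cS h=\zeta\,\cS h^0-\zeta'h^0$. Also
$\E|\zeta'h^0|\leq\eps f_1\Prob(f\geq f_1)\leq\eps\tau$. Hence
\[
 \E\bigl[\zeta(\Zl)\,v(\tf)\{g(p_v(\Zl,\tf))-\bar g\}\bigr]
 \leq(\eps+Cn^{-1/4})\tau ,
\]
which implies the claim.
\end{proof}

\subsection{Completing the proof}

The following deterministic lemma is proved in Appendix~\ref{app:smooth}.

\begin{lemma}[Smoothing the weight]\label{lem:smooth}
Fix $w,\alpha,f_0,M$ and $\eps>0$, and let
\[
 \cK=\{(z,x):|z|\leq M,\ f_0\leq x\leq1,\ p_w(z,x)\leq\alpha\}.
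\]
There is a smooth weight $v$, vanishing near zero, such that the following
hold for all sufficiently small $\rho>0$ and all $x,x'\in[0,1]$.
\begin{enumerate}[label=(\roman*)]
\item If $x'\leq x+\rho$, then $v(x')\leq w(x)$.
\item If $(z,x)\in\cK$, $|z'-z|\leq\rho$, and $|x'-x|\leq2\rho$, then
$p_v(z',x')\leq\alpha+\eps$ and $w(x)\leq v(x')+\eps$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $\eps<(1-\alpha)/2$. Choose $M$ from Lemma~\ref{lem:reduce}, and then
$v$ from Lemma~\ref{lem:smooth}, vanishing on $[0,f_1]$. Choose $\rho$ as in
that lemma, with $\rho<\min\{f_0-f_0',1-f_1\}$. Let $\Zl$ be the linear
statistic that Lemma~\ref{lem:reduce} supplies for this $\rho$. Let $g$ be
smooth and nonincreasing, equal to one on $[0,\alpha+\eps]$ and to zero on
$[\alpha+2\eps,1]$. Let $\tf$ come from Proposition~\ref{prop:smooth}, with
$M+1$ in place of $M$.

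The Monte Carlo error is also proportional to $\tau$. Since
$\E(\hf-f)^2=\E\Var(F\mid X)/B\leq\tau/B$,
\begin{equation}\label{eq:mc}
 \Prob(|\hf-f|>\rho)\leq\frac{\tau}{B\rho^2}.
\end{equation}

Let $\mathcal M=\{\hf\geq f_0,\ Z\geq c_\alpha(\hf)\}$. If $\mathcal M$
occurs and $|\hf-f|\leq\rho$, then $f\geq f_0'$. Outside a further event of
probability at most $\eps\tau$, Lemma~\ref{lem:reduce} then gives
$|Z|\leq M$ and $|Z-\Zl|\leq\rho$. In that case $(Z,\hf)\in\cK$ and
$|\tf-\hf|\leq2\rho$. Lemma~\ref{lem:smooth}(ii) gives
$g(p_v(\Zl,\tf))=1$ and $w(\hf)\leq v(\tf)+\eps$. Since
$\Prob(\mathcal M)\leq\tau/f_0$,
\[
 \E[w(\hf)\one_{\mathcal M}]\leq
 \E\bigl[v(\tf)\,g(p_v(\Zl,\tf))\,\one\{|\Zl|\leq M+1\}\bigr]
 +\Bigl(\frac\eps{f_0}+\eps+\frac1{B\rho^2}\Bigr)\tau .
\]

Apply Proposition~\ref{prop:smooth} to the first term, with
$\bar g\leq\alpha+2\eps<1$. Because $\tf\leq f$,
Lemma~\ref{lem:smooth}(i) and \eqref{eq:mc} give
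$\E v(\tf)\leq\E w(\hf)+\tau/(B\rho^2)$. Also $\E w(\hf)\leq\Lambda\tau$.
Therefore
\[
 \E[w(\hf)\one_{\mathcal M}]\leq\alpha\,\E w(\hf)
 +\Bigl\{\Bigl(2\Lambda+\frac1{f_0}+2\Bigr)\eps
 +\frac2{B\rho^2}+\frac C{n^{1/4}}\Bigr\}\tau .
\]
The constants $\rho$ and $C$ depend only on the quantities listed in the
theorem. Taking $\eps$ small, and then $n$ and $B$ large, proves
\eqref{eq:main}.
\end{proof}

\section{Discussion}\label{sec:discussion}

A high selection frequency limits the selection bias of a regular estimate.
Among pipelines that produce a given frequency, none responds to the
estimate faster than a simple threshold, in the sense of \eqref{eq:slope}.
Correcting for a threshold therefore corrects for all of them. This gives a
quantitative reason to trust persistent findings, and it needs only the
frequencies that a stability analysis already reports.

The results have several limits. The guarantee is asymptotic. Our proof
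does not give a useful numerical value of $n_0$, and we report no
simulations. The remainder is measured against the length of one run's
list, so it can dominate when the stable list is much shorter. Findings
below the floor receive no informative interval, although with the graded
weight they count toward the total allocation. Optimality concerns one-sided
bounds that depend monotonically on the frequency alone. The two-sided
intervals use a union bound, and a method that uses more of each run's
output can be shorter.

The whole search must also take place inside each run. A feature screen or
tuning value chosen from the full data and then held fixed would let a run
use rows that it omitted. The independence in Step~2 of
Theorem~\ref{thm:stein} would fail. Sharp two-sided critical values,
stratified or dependent rows, and levels $\alpha$ that shrink with $n$ are
directions for further work.

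\begin{thebibliography}{99}\small\setlength{\itemsep}{1pt}

\bibitem[Banerjee(2026)]{Banerjee26}
S.~Banerjee. A leakage bound for confidence sets after black-box selection.
arXiv:2604.26706, 2026.

\bibitem[Benjamini and Yekutieli(2005)]{BY05}
Y.~Benjamini and D.~Yekutieli. False discovery rate-adjusted multiple
confidence intervals for selected parameters. \emph{J. Amer. Statist.
Assoc.}, 100:71--81, 2005.

\bibitem[Berk et~al.(2013)]{Berk13}
R.~Berk, L.~Brown, A.~Buja, K.~Zhang, and L.~Zhao. Valid post-selection
inference. \emph{Ann. Statist.}, 41:802--837, 2013.

\bibitem[Chen et~al.(2011)]{CGS11}
L.~H.~Y. Chen, L.~Goldstein, and Q.-M. Shao. \emph{Normal Approximation by
Stein's Method}. Springer, 2011.

\bibitem[Cohen et~al.(2019)]{CRK19}
J.~Cohen, E.~Rosenfeld, and J.~Z. Kolter. Certified adversarial robustness
via randomized smoothing. In \emph{ICML}, 2019.

\bibitem[Efron and Tibshirani(1998)]{ET98}
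B.~Efron and R.~Tibshirani. The problem of regions. \emph{Ann. Statist.},
26:1687--1718, 1998.

\bibitem[Fithian et~al.(2014)]{FST14}
W.~Fithian, D.~Sun, and J.~Taylor. Optimal inference after model selection.
arXiv:1410.2597, 2014.

\bibitem[Gavinsky et~al.(2015)]{GLSS15}
D.~Gavinsky, S.~Lovett, M.~Saks, and S.~Srinivasan. A tail bound for
read-$k$ families of functions. \emph{Random Structures Algorithms},
47:99--108, 2015.

\bibitem[He and Liu(2026)]{HL26}
J.~He and S.~Liu. Pseudo-marginal sampling for selective inference.
arXiv:2611.13492, 2026.

\bibitem[Lee et~al.(2016)]{Lee16}
J.~D. Lee, D.~L. Sun, Y.~Sun, and J.~E. Taylor. Exact post-selection
inference, with application to the lasso. \emph{Ann. Statist.},
44:907--927, 2016.

\bibitem[Liu et~al.(2022)]{LMT22}
S.~Liu, J.~Markovic-Voronov, and J.~Taylor. Black-box selective inference
via bootstrapping. arXiv:2203.14504, 2022.

\bibitem[Madiman and Tetali(2010)]{MT10}
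M.~Madiman and P.~Tetali. Information inequalities for joint distributions,
with interpretations and applications. \emph{IEEE Trans. Inform. Theory},
56:2699--2713, 2010.

\bibitem[Markovic et~al.(2019)]{MTT19}
J.~Markovic, J.~Taylor, and J.~Taylor. Inference after black box selection.
arXiv:1901.09973, 2019.

\bibitem[Meinshausen and B\"uhlmann(2010)]{MB10}
N.~Meinshausen and P.~B\"uhlmann. Stability selection. \emph{J. R. Stat.
Soc. B}, 72:417--473, 2010.

\bibitem[Mossel et~al.(2010)]{MOO10}
E.~Mossel, R.~O'Donnell, and K.~Oleszkiewicz. Noise stability of functions
with low influences: invariance and optimality. \emph{Ann. of Math.},
171:295--341, 2010.

\bibitem[Panigrahi(2023)]{Panigrahi23}
S.~Panigrahi. Carving model-free inference. \emph{Ann. Statist.}, 51, 2023.
arXiv:1811.03142.

\bibitem[Ramdas(2026)]{Ramdas26}
A.~Ramdas. The stable false discovery rate. arXiv:2611.19585, 2026.

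\bibitem[Salman et~al.(2019)]{Salman19}
H.~Salman et~al. Provably robust deep learning via adversarially trained
smoothed classifiers. In \emph{NeurIPS}, 2019.

\bibitem[Shah and Samworth(2013)]{SS13}
R.~D. Shah and R.~J. Samworth. Variable selection with error control:
another look at stability selection. \emph{J. R. Stat. Soc. B}, 75:55--80,
2013.

\bibitem[Soloff et~al.(2024)]{SBW24}
J.~A. Soloff, R.~F. Barber, and R.~Willett. Bagging provides
assumption-free stability. \emph{J. Mach. Learn. Res.}, 25, 2024.

\bibitem[Steinke and Zakynthinou(2020)]{SZ20}
T.~Steinke and L.~Zakynthinou. Reasoning about generalization via
conditional mutual information. In \emph{COLT}, 2020.

\bibitem[Terada and Shimodaira(2017)]{TS17}
Y.~Terada and H.~Shimodaira. Selective inference for the problem of regions
via multiscale bootstrap. arXiv:1711.00949, 2017.

\bibitem[Tian and Taylor(2018)]{TT18}
X.~Tian and J.~Taylor. Selective inference with a randomized response.
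\emph{Ann. Statist.}, 46:679--710, 2018.

\bibitem[Wang and Ramdas(2022)]{WR22}
R.~Wang and A.~Ramdas. False discovery rate control with e-values.
\emph{J. R. Stat. Soc. B}, 84:822--852, 2022.

\bibitem[Yu and Kumbier(2020)]{YK20}
B.~Yu and K.~Kumbier. Veridical data science. \emph{Proc. Natl. Acad. Sci.
USA}, 117:3920--3929, 2020.

\bibitem[Zrnic and Fithian(2024)]{ZF24}
T.~Zrnic and W.~Fithian. Locally simultaneous inference. \emph{Ann.
Statist.}, 52, 2024.

\bibitem[Zrnic and Jordan(2023)]{ZJ23}
T.~Zrnic and M.~I. Jordan. Post-selection inference via algorithmic
stability. \emph{Ann. Statist.}, 51, 2023.

\end{thebibliography}

\appendix

\section*{Appendix Outline}

Appendix~\ref{app:scheme} proves the two facts about resampling schemes.
Appendix~\ref{app:smooth} constructs the smooth weight used in the main
proof.

\section{Linear functions of a resample}\label{app:scheme}

\begin{proof}[Proof of Lemma~\ref{lem:scheme}]
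The vector $\eta$ is exchangeable. Its covariance matrix has eigenvalue
$\Var(|S|)/n\leq1$ on the constant vectors. On their orthogonal complement
it has a single eigenvalue. This is at most the trace divided by $n-1$, and
hence at most $n/\{4(n-1)\}\leq1$. The first claim follows.

For the second, realize $S$ as the first $|S|$ elements of an independent
uniform permutation. Let $S'$ be the first $N'$ elements, where
$N'\sim\operatorname{Bin}(n,\theta)$ is independent of both. The indicators
$\eta_j'$ of $S'$ are i.i.d.\ Bernoulli$(\theta)$. Put
$Y'=\sum_j(\eta_j'-\theta)u_j$ and $d=\bigl||S|-N'\bigr|$, so that
$\E d\leq2\sqrt n$.

Given the two sizes, $S\triangle S'$ is a uniform set of size $d$. The sum
of $u_j$ over it has mean $(d/n)\sum_ju_j$ and variance at most $db^2/n$.
One of $S,S'$ contains the other, and $|\theta_n-\theta|\leq n^{-1/2}$.
Hence
\[
 \E|Y-Y'|\leq\sqrt2\,bn^{-1/4}+3n^{-1/2}\Bigl|\sum_ju_j\Bigr| .
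\]

For independent centered variables $Y_j$ with total variance $\nu>0$, the
$L^1$ Berry--Esseen theorem states that
$d_1(\sum_jY_j,N(0,\nu))\leq C\sum_j\E|Y_j|^3/\nu$
\citep[Chapters~3--4]{CGS11}. The summands of $Y'$ are bounded by
$b/\sqrt n$, so this is at most $Cb/\sqrt n$, with
$\nu=\theta(1-\theta)\sum_ju_j^2$. The case $\nu=0$ is trivial. Finally,
$d_1(N(0,\nu),N(0,\theta(1-\theta)))\leq|\sum_ju_j^2-1|$. The triangle
inequality completes the proof.
\end{proof}

\section{Smoothing the weight}\label{app:smooth}

\begin{proof}[Proof of Lemma~\ref{lem:smooth}]
Extend $w$ by zero to negative arguments. Let $\varrho$ be a smooth
probability density supported in $[1,2]$, and put
\[
 w_k(x)=\int w(x-t/k)\,\varrho(t)\dd t,\qquad x\in[0,1].
\]
For large $k$ this is a smooth weight that vanishes on $[0,1/k]$, and
$w_k(x)\leq w(x-1/k)$. Thus (i) holds for $v=w_k$ whenever $\rho\leq1/k$.

As $k$ increases, $w_k(x)$ increases to $w(x)$ at every $x\neq\pi$. The set
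$\cK$ is compact, because $p_w$ is continuous. It lies in
$\R\times(\pi,1]$, because $p_w(z,x)=1$ for $x\leq\pi$. On $\cK$, the two
integrals in \eqref{eq:p} for $w_k$ are continuous and increase to the
continuous integrals for $w$. By Dini's theorem they converge uniformly, and
so does $w_k(x)$. The limiting denominator is bounded away from zero on
$\cK$. We can therefore fix $k$ such that
\[
 p_{w_k}(z,x)\leq\alpha+\eps/2,\qquad w(x)\leq w_k(x)+\eps/2
 \qquad\text{on }\cK .
\]
Both $p_{w_k}$ and $w_k$ are uniformly continuous on
$[-M-1,M+1]\times[f_0/2,1]$. This gives (ii) for $v=w_k$ and all small
$\rho$.
\end{proof}

\end{document}
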